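# SHARP ERROR BOUNDS FOR THE POSTERIOR PROFILE DISTRIBUTION UNDER TWO-POINT REGULARITY

Claude

*Autonomous unpublished manuscript*

We study the normal approximation to the posterior profile distribution in semiparametric models whose nuisance parameter converges at rate $n^{-r}$, $1/4<r<1/2$. Cheng and Kosorok [*Ann. Statist.* **36** (2008) 1819–1853] bounded its error by $O_P(n^{1/2-2r})$ and conjectured that this rate is sharp. We add three regularity conditions: a local maximal inequality, local identifiability of the nuisance parameter, and a two-point form of their smoothness condition. The error is then $O_P(n^{-r}+n^{-2r(4r-1)})$ in total variation, which is smaller by a power of $n$ for every such $r$. Neither convexity of the parameter set nor concavity of the likelihood is used. A model that attains the new bound along a subsequence shows that it is optimal under these conditions. A second model shows that the earlier bound is optimal without them. The conditions hold in the Cox model with current status data, so the conjecture fails there. They also hold in a class of partly linear models.

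**1. Introduction.** Consider $n$ i.i.d. observations from a model $\{P_{\theta,\eta}:\theta\in\Theta,\eta\in\mathcal H\}$, where $\theta\in\mathbb R^d$ is of interest and $\eta$ is an infinite-dimensional nuisance parameter. Let $lik_n(\theta,\eta)$ be the likelihood, $\hat\eta_\theta$ a maximizer for fixed $\theta$, and $\hat\theta_n$ a maximizer of the profile likelihood $pl_n(\theta)=lik_n(\theta,\hat\eta_\theta)$. For a prior density $\rho$ on $\Theta$, the posterior profile distribution $\tilde P_{\theta|\tilde X}$ has density proportional to $\rho(\theta)pl_n(\theta)$. The profile sampler draws from this distribution in order to approximate $\hat\theta_n$ and the efficient information $\tilde I_0$.

Lee, Kosorok and Fine [11] introduced the sampler and proved its first-order validity, using the expansion of Murphy and van der Vaart [13]. Cheng and Kosorok gave a second-order theory, first for root-$n$ nuisance parameters [6] and then for every rate $n^{-r}$ with $r>1/4$ [7]. Theorem 3 of [7] states that

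$$
\sup_\xi\big|\tilde P_{\theta|\tilde X}(\sqrt n\tilde I_0^{1/2}(\theta-\hat\theta_n)\le\xi)-\Phi_d(\xi)\big|=O_P(M_n(r)),\qquad M_n(r)=n^{-1/2}+n^{1/2-2r}. \tag{1}
$$

They conjectured that the error divided by $M_n(r)$ has a nondegenerate limit. Later bounds have the same form, namely $\sqrt n$ times the squared nuisance rate. This is true for the penalized profile sampler [8] and, up to logarithms, for the fully Bayesian posterior studied by Yang, Cheng and Dunson [15]. Andresen and Spokoiny [1] give related finite-sample expansions of the profile likelihood, with errors governed by the dimension of the full parameter. We know of no published improvement of (1) for $r<1/2$.

We show that, under three further regularity conditions, $M_n(r)$ can be replaced by

$$
K_n(r)=n^{-r}+n^{-2r(4r-1)},\qquad 1/4<r<1/2, \tag{2}
$$

and the Kolmogorov distance by total variation. The first term dominates for $r\ge3/8$ and the second for $r\le3/8$. In the Cox model with current status data the bound improves from $n^{-1/6}$ to $n^{-2/9}$. For $r=2/5$ it improves from $n^{-3/10}$ to $n^{-2/5}$. We also prove that $K_n(r)$ is the best possible bound under our assumptions, and that $M_n(r)$ is the best possible bound under those of [7] alone.

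The proof of (1) compares each $\hat\eta_\theta$ with the true $\eta_0$. The shape of the profile likelihood, however, depends on how much the $\hat\eta_\theta$ differ from one another. After being moved along the least favorable submodel, they all nearly maximize one and the same likelihood. Such near maximizers are much closer to each other than $n^{-r}$, because otherwise a few more observations would raise the expected maximum too quickly.

Stability of near maximizers was studied by Caponnetto and Rakhlin [3] for Donsker classes, and by Kur, Putterman and Rakhlin [10] for least squares over convex classes. Perturbing a process by an independent copy to study its near maximizers is familiar for Gaussian fields; see Chatterjee [5] and Ding, Eldan and Zhai [9]. We use an i.i.d. version of that device, together with the upper and lower bounds for $pl_n$ from [13].

Section 2 contains the examples, the assumptions and the stability bound. Section 3 expands the log-profile likelihood. Section 4 states the main results, Section 5 applies them to the examples, and Section 6 lists open questions. Proofs are in the Appendix.

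**2. Background and assumptions.** Write $P=P_{\theta_0,\eta_0}$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The symbol $\lesssim$ hides constants that do not depend on $n$. A relation $U_n(\theta)=O_P(V_n(\theta))$ holds *uniformly* if $\sup_\theta\|U_n(\theta)\|/V_n(\theta)=O_P(1)$. Suprema are assumed measurable. Throughout, $1/4<r<1/2$.

2.1. *The least favorable submodel.* As in [7, 13], we use paths $t\mapsto\eta_t(\theta,\eta)$ in $\mathcal H$ and put $\ell(t,\theta,\eta)=\log lik(t,\eta_t(\theta,\eta))$. Dots denote derivatives in $t$. The paths may depend on $n$. Let $\tilde\ell_0$ be the efficient score, with covariance $\tilde I_0$. Define

$$
S_n(\theta)=\sqrt n\,\mathbb P_n\dot\ell(\theta_0,\theta,\hat\eta_\theta),\qquad
\Gamma_n(\theta)=\log pl_n(\theta_0)-n\mathbb P_n\ell(\theta_0,\theta,\hat\eta_\theta). \tag{3}
$$

Thus $\Gamma_n(\theta)\ge0$ is the amount by which $\eta_{\theta_0}(\theta,\hat\eta_\theta)$ fails to maximize the log-likelihood at $\theta_0$.

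2.2. *Examples.* In both examples $\Theta$ is compact, $\theta_0$ is an interior point, and $\|\cdot\|$ on $\mathcal H$ is the $L_2$ norm.

2.2.1. *Example 1. The Cox model with current status data.* The event time $T$ has cumulative hazard $e^{\theta^TZ}\Lambda$ and is independent of the examination time $Y$ given $Z$. We observe $X=(Y,\Delta,Z)$, where $\Delta=1\{T\le Y\}$. The log-likelihood is

$$
\Delta\log\{1-\exp(-e^{\theta^TZ}u)\}-(1-\Delta)e^{\theta^TZ}u\qquad\text{at }u=\Lambda(Y).
$$

Let $Q_\theta(u;X)$ be its derivative in $u$, and put $Q_0=Q_{\theta_0}(\Lambda_0(Y);X)$.

We use the conditions of Section 2.2.2 of [7]. The covariate $Z$ is bounded and $E\,\mathrm{Cov}(Z|Y)$ is positive definite. The density of $Y$ is continuous and positive on its support $[\sigma,\tau]$. The set $\mathcal H$ consists of the nondecreasing maps $[\sigma,\tau]\to[0,B]$. The function $\Lambda_0$ has a continuous positive derivative, and $0<\Lambda_0(\sigma)<\Lambda_0(\tau)<B$. Finally, $h_0(y)=\Lambda_0(y)E(ZQ_0^2|Y=y)/E(Q_0^2|Y=y)$ has a bounded derivative. Here $r=1/3$.

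The submodel, taken from [13], is $\Lambda_t(\theta,\Lambda)=\Lambda+(\theta-t)^Tw(\Lambda)$. The map $w:[0,B]\to\mathbb R^d$ is Lipschitz, vanishes near $0$ and $B$, and satisfies $w\circ\Lambda_0=h_0$.

2.2.2. *Example 2. Partly linear models.* Let $X=(V,W,Z)$, where $W\in\mathbb R^d$ is bounded and $E\,\mathrm{Cov}(W|Z)$ is positive definite. The density of $Z$ on $[0,1]^q$ is bounded away from zero and infinity. Up to a term free of the parameters, the conditional log-density of $V$ is $l(X,\theta^TW+k(Z))$. Put $u_0=\theta_0^TW+k_0(Z)$. For $u$ in compact sets, we assume that the first three $u$-derivatives of $l(x,u)$ are uniformly bounded, and that

$$
E\{l(X,u)-l(X,u_0)\mid W,Z\}\le-c(u-u_0)^2\qquad\text{for some }c>0.
$$

This covers the partly linear normal model with current status data in [7]. It also covers nonconcave likelihoods, such as regression with Cauchy errors.

Let $i=E\{l'(X,u_0)^2|W,Z\}$ and $h_0(z)=E(Wi|Z=z)/E(i|Z=z)$. Let $\|\cdot\|_s$ be the norm of the Sobolev Hilbert space of integer order $s>q/2$. We allow two cases:

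(a) $\mathcal H=\{k:\|k\|_s\le B\}$, with $\|k_0\|_s<B$ and $\|h_0\|_s<\infty$;

(b) $h_0=0$, and $\mathcal H$ is any $L_2$-closed subset of that ball containing $k_0$.

Case (b) includes additive errors with $E(W|Z)=0$, and permits nonconvex constraints such as unimodality. Here $r=s/(2s+q)$. The parameter set in [7] is defined by a different Sobolev-type norm. We use a Hilbert ball because we can then construct a submodel that stays inside $\mathcal H$.

2.3. *Assumptions.* Put $\varepsilon_n=n^{-r}$, $\beta=2-1/(2r)\in(0,1)$ and $M_n=\sqrt n\varepsilon_n^2=\varepsilon_n^\beta$. Then $M_n\asymp M_n(r)$. Define

$$
\gamma_n=M_n^{4r},\qquad \delta_n=\varepsilon_n\sqrt{\gamma_n},\qquad m_n=\gamma_n/\varepsilon_n^2. \tag{4}
$$

We have $K_n(r)=\varepsilon_n+\gamma_n$, $\gamma_n=\delta_n^\beta$ and $\sqrt{m_n}=\gamma_n/\delta_n\ge\sqrt n\varepsilon_n$. Let $\Theta_n=\{\theta:\|\theta-\theta_0\|\le n^{-1/2}\log n\}$.

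*Regular assumptions*:

A1. $\Theta$ is compact, $\theta_0$ is an interior point, and $\tilde I_0$ is positive definite. The maximizers $\hat\eta_\theta$ and $\hat\theta_n$ exist, and $pl_n$ is positive near $\theta_0$.

A2. For $t,\theta$ in a fixed neighborhood of $\theta_0$, we have $\eta_t(\theta,\eta)\in\mathcal H$ and $\eta_\theta(\theta,\eta)=\eta$. On this neighborhood, $t\mapsto\ell(t,\theta,\eta)(x)$ is twice continuously differentiable whenever $lik(\theta,\eta)(x)>0$.

A3. For every $a>0$, with probability tending to one, $\sup_{\|\theta-\theta_0\|>a}\log pl_n(\theta)\le\log pl_n(\hat\theta_n)-\sqrt n$.

*Smoothness assumptions*: For every $a_n\to0$, uniformly over $t,\theta$ within $a_n$ of $\theta_0$:

B1. $\mathbb P_n\dot\ell(\theta_0,\theta,\hat\eta_\theta)=\mathbb P_n\tilde\ell_0+O_P((\varepsilon_n+\|\theta-\theta_0\|)^2)$.

B2. $\mathbb P_n\ddot\ell(t,\theta,\hat\eta_\theta)=-\tilde I_0+O_P(\varepsilon_n+\|\theta-\theta_0\|+\|t-\theta_0\|)$.

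These two groups are the setting of [7]. Assumption A3 is the form in which condition (20) of that paper is used. Assumptions B1 and B2 are the no-bias conditions of its Section 2.3, combined with its bound on the third derivative.

The third group is the addition. Write $f_\eta=\log lik(\theta_0,\eta)-\log lik(\theta_0,\eta_0)$. For $\theta\in\Theta_n$, choose $\bar\eta_\theta\in\mathcal H$ with

$$
\log lik_n(\theta_0,\bar\eta_\theta)\ge\log pl_n(\theta_0)-\Gamma_n(\theta)-\gamma_n, \tag{5}
$$

and put $d_n(\theta)=\|\bar\eta_\theta-\bar\eta_{\theta_0}\|$. The choice $\bar\eta_\theta=\eta_{\theta_0}(\theta,\hat\eta_\theta)$ always satisfies (5). The slack $\gamma_n$ lets us avoid zeros of the likelihood.

*Stability assumptions*: For every $a>0$ there are nonrandom sets $\mathcal H_n\subset\mathcal H$ that satisfy C1 and C2 and, for large $n$, contain $\{\bar\eta_\theta:\theta\in\Theta_n\}$ with probability at least $1-a$. In addition, C3 holds.

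C1. The functions $f_\eta$, $\eta\in\mathcal H_n$, are integrable, and $E\sup_{\mathcal H_n}\mathbb P_nf_\eta-\inf_{\mathcal H_n}Pf_\eta\lesssim\varepsilon_n^2$.

C2. For $\eta,\eta'\in\mathcal H_n$ with $\|\eta-\eta'\|\ge\delta_n$,
$$P\Big[\frac{(f_\eta-f_{\eta'})^2}{\|\eta-\eta'\|^2}\wedge m_n\Big]\gtrsim1.$$

C3. Uniformly over $\Theta_n$,
$$S_n(\theta)-S_n(\theta_0)=O_P\big(\gamma_n\{1+d_n(\theta)/\delta_n\}+\sqrt n\varepsilon_n\|\theta-\theta_0\|\big).$$

Condition C1 combines a quadratic Kullback–Leibler bound with the maximal inequality normally used to prove the rate $\varepsilon_n$. Condition C2 says that the likelihood distinguishes nuisance values, and not only through rare observations.

For C3, let $g_\theta=\dot\ell(\theta_0,\theta,\hat\eta_\theta)-\dot\ell(\theta_0,\theta_0,\hat\eta_{\theta_0})$. Since $u^\beta\le\gamma_n(1+u/\delta_n)$ for $u\ge0$, it suffices that, uniformly over $\Theta_n$,

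$$
\mathbb G_ng_\theta=O_P(d_n(\theta)^\beta),\qquad Pg_\theta=O_P\big(\varepsilon_n\{d_n(\theta)+\|\theta-\theta_0\|\}\big). \tag{6}
$$

These bounds are the analogues of conditions (6) and (9) of [7] between two estimated points. The modulus $u^\beta$ is the one produced by entropy of order $u^{2\beta-2}$, which is also the entropy that gives the rate $n^{-r}$. If one knows only that $d_n(\theta)=O_P(\varepsilon_n)$, then (6) gives the old order $M_n$. The improvement comes from the next subsection.

2.4. *Stability of near maximizers.* For integrable $f$, define $|f|_m=E|\sum_{i=1}^mf(X_i)|$.

THEOREM 1. *Let $\mathcal F$ be a class of integrable functions with $R_n=E\sup_{\mathcal F}\mathbb P_nf-\inf_{\mathcal F}Pf<\infty$. For $u>0$, let $\mathcal F_n(u)$ be the set of $f\in\mathcal F$ with $n\mathbb P_nf\ge\sup_{g\in\mathcal F}n\mathbb P_ng-u$. Then, for every integer $m\ge1$,*

$$
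E\sup_{f,g\in\mathcal F_n(u)}|f-g|_m\le2(u+mR_n). \tag{7}
$$

LEMMA 1. *Under* A1, A2, C1 *and* C2*, uniformly over $\Theta_n$,*

$$
d_n(\theta)=O_P\big(\delta_n\{1+\Gamma_n(\theta)/\gamma_n\}^{2/3}\big). \tag{8}
$$

The following consequence of a standard maximal inequality is used for the examples.

LEMMA 2. *Let $\mathcal G_n$ have $L_2(P)$ bracketing entropy $\lesssim u^{2\beta-2}$ at each radius $u$. Suppose that its members are uniformly $O(1)$ and $v_n=\varepsilon_n$, or that they are uniformly $O(M_n)$ and $v_n=\delta_n$. Then, for $u\ge v_n$ and with suprema over $g,g'\in\mathcal G_n$,*

$$
E\sup_{\|g-g'\|_{P,2}\le u}|\mathbb G_n(g-g')|\lesssim u^\beta,\qquad
E\sup\frac{|\mathbb G_n(g-g')|}{1+\|g-g'\|_{P,2}/v_n}\lesssim v_n^\beta. \tag{9}
$$

**3. Second-order asymptotic expansion.** Lemma 1 bounds $d_n$ in terms of $\Gamma_n$, while C3 leads to a bound on $\Gamma_n$ in terms of $d_n$. Solving the two inequalities gives the following expansion.

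THEOREM 2. *Under assumptions* A*,* B *and* C*, $\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$ and*

$$
\sqrt n(\hat\theta_n-\theta_0)=\tilde I_0^{-1}S_n(\theta_0)+O_P(K_n(r)). \tag{10}
$$

*With $\xi=\sqrt n\tilde I_0^{1/2}(\theta-\hat\theta_n)$, uniformly over $\theta\in\Theta_n$,*

$$
\log pl_n(\theta)=\log pl_n(\hat\theta_n)-\tfrac12\|\xi\|^2+O_P\big(K_n(r)(1+\|\xi\|^3)\big). \tag{11}
$$

*Under* A *and* B *alone, there is $c>0$ such that, with probability tending to one,*

$$
\sup_{\theta\notin\Theta_n}\log pl_n(\theta)\le\log pl_n(\hat\theta_n)-c\log^2n. \tag{12}
$$

REMARK 1. Assumption B1 bounds $S_n(\theta_0)-\mathbb G_n\tilde\ell_0$ only by $O_P(M_n)$. By (10) and (11), this term shifts the profile likelihood and $\hat\theta_n$ together. It therefore disappears after centering at $\hat\theta_n$. It can still affect the sampling distribution of $\hat\theta_n$, and we claim no improvement in frequentist coverage error.

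**4. Main results and implications.** Let $p_n$ be the density of $\xi=\sqrt n\tilde I_0^{1/2}(\theta-\hat\theta_n)$ under $\tilde P_{\theta|\tilde X}$, and let $\phi_d$ be the standard normal density.

THEOREM 3. *Assume* A*,* B *and* C*. Let $\rho$ be a probability density that is positive at $\theta_0$ and Lipschitz near $\theta_0$. Then, for every fixed $j\ge0$,*

$$
\int(1+\|\xi\|^j)\,|p_n(\xi)-\phi_d(\xi)|\,d\xi=O_P\big(n^{-r}+n^{-2r(4r-1)}\big). \tag{13}
$$

*In particular, the left side of* (1) *is $o_P(M_n(r))$.*

COROLLARY 1. *Under the conditions of Theorem 3, the posterior profile mean and covariance satisfy*

$$
\tilde E_{\theta|\tilde X}(\theta)=\hat\theta_n+O_P(n^{-1/2}K_n(r)),\qquad
\{n\widetilde{\mathrm{Var}}_{\theta|\tilde X}(\theta)\}^{-1}=\tilde I_0+O_P(K_n(r)).
$$

*For fixed $\alpha\in(0,1)$ and $v\ne0$, the posterior $\alpha$-quantile of $\sqrt n\,v^T(\theta-\hat\theta_n)$ is $z_\alpha(v^T\tilde I_0^{-1}v)^{1/2}+O_P(K_n(r))$. The posterior $\alpha$-quantile of $2\log\{pl_n(\hat\theta_n)/pl_n(\theta)\}$ is $\chi^2_{d,\alpha}+O_P(K_n(r))$.*

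The second main result gives matching lower bounds.

THEOREM 4. *Let $1/4<r<1/2$ and $\kappa\in\{1,4r\}$. There is an identifiable model with $d=1$, not depending on $n$, that satisfies the assumptions of Theorem 3 of* [7] *with nuisance rate $n^{-r}$ and has the following property. Under the uniform prior, for some $c>0$ and infinitely many $n$,*

$$
\Pr\Big\{\sup_x\big|\tilde P_{\theta|\tilde X}(\xi\le x)-\Phi(x)\big|\ge c\,(n^{-r}+M_n^\kappa)\Big\}\ge\frac14. \tag{14}
$$

*For $\kappa=4r$, the model also satisfies* A*,* B*,* C *and* (6)*, and $\mathcal H$ has metric entropy $O(u^{2\beta-2})$.*

REMARK 2. The case $\kappa=4r$ shows that $O_P$ cannot be replaced by $o_P$ in (13), for any $r$. The case $\kappa=1$ shows that some assumption beyond those of [7] is necessary for any improvement of (1).

REMARK 3. The proofs of Lemma 1 and Theorems 2 and 3 are unchanged if (4) and assumptions C are read with $\gamma_n=M_n^\kappa$, for any $\kappa\in[1,2]$. The error is then $O_P(n^{-r}+M_n^\kappa)$. For example, C3 holds with $\kappa=2$ if the first bound in (6) improves to $O_P(\sqrt n\varepsilon_nd_n(\theta))$.

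**5. Examples.**

5.1. *The Cox model with current status data.* The estimator $\hat\Lambda_\theta$ need not be uniformly consistent near $\sigma$ and $\tau$. The next lemma controls this boundary effect. Put $\lambda_n=n^{-1}\log n$ and $\omega(y)=\min(y-\sigma,\tau-y,\lambda_n^{1/3})$.

LEMMA 3. *In Example 1, for a sufficiently large constant $A$ and with probability tending to one,*

$$
|\hat\Lambda_\theta(y)-\Lambda_0(y)|\le b_n(y):=B\wedge A\sqrt{\lambda_n/\omega(y)}\qquad\text{for all }\theta\in\Theta_n,\ y\in[\sigma,\tau]. \tag{15}
$$

LEMMA 4. *Example 1 satisfies* A*,* B *and* C *with $r=1/3$.*

Hence (13) holds with rate $n^{-2/9}$, with no model conditions beyond those in [7]. The error in (1), divided by $M_n(1/3)\asymp n^{-1/6}$, tends to zero in probability. This disproves the conjecture of [7] for the normal approximation.

5.2. *Partly linear models.*

LEMMA 5. *In both cases* (a) *and* (b)*, Example 2 satisfies* A*,* B *and* C *with $r=s/(2s+q)$.*

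When $s\ge3q/2$, the error in (13) is therefore at most of the order of the nuisance rate itself. For $s=2$ and $q=1$, it is $O_P(n^{-2/5})$.

**6. Future work.** Theorem 4 is a worst-case statement, and its parameter set is far from convex. We have not determined the exact rates in the two examples, where further structure may give more. It would also be useful to know whether Lemma 1 leads to better coverage bounds for symmetric credible intervals, which are less sensitive to the shift in Remark 1.

## APPENDIX

PROOF OF THEOREM 1. Let $Z_k=\sup_{\mathcal F}\sum_{i\le k}f(X_i)$. A mean over $n+m$ observations is the average of the means over its subsets of size $n$. Hence $EZ_{n+m}\le(1+m/n)EZ_n$.

Write $T(f)=\sum_{n<i\le n+m}f(X_i)$. For $f,g\in\mathcal F_n(u)$,

$$
Z_{n+m}\ge Z_n-u+T(f)\vee T(g)=Z_n-u+\tfrac12T(f+g)+\tfrac12|T(f-g)|.
$$

Integrate over the last $m$ observations and then take the supremum over $f,g$. This gives

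$$
\tfrac12\sup_{f,g\in\mathcal F_n(u)}|f-g|_m\le E(Z_{n+m}|X_1,\dots,X_n)-Z_n+u-m\inf_{\mathcal F}Pf.
$$

The right side has expectation at most $u+mR_n$. $\square$

PROOF OF LEMMA 1. We first show that $P(f^2\wedge m)\gtrsim1$ implies $|f|_m\gtrsim\sqrt m$. For $k\le m$, Jensen's inequality gives

$$
|f|_k\le|f-Pf|_m+m|Pf|\le3|f|_m.
$$

Let $e_i$ be independent random signs. Conditioning on them gives $E|\sum_{i\le m}e_if(X_i)|\le6|f|_m$. By Khintchine's inequality, $|f|_m\gtrsim E\sqrt U$, where $U=\sum_{i\le m}(f(X_i)^2\wedge m)$. Now $EU\gtrsim m$ and $\mathrm{Var}\,U\le mEU\lesssim(EU)^2$. The Paley–Zygmund inequality gives $E\sqrt U\gtrsim\sqrt m$, as claimed.

Fix $a>0$ and the corresponding $\mathcal H_n$. For $j\ge0$, apply Theorem 1 to $\{f_\eta:\eta\in\mathcal H_n\}$ with $u=8^j\gamma_n$ and $m=\lceil8^jm_n\rceil$. By C1, the right side of (7) is $\lesssim8^j\gamma_n$. By C2 and the preceding paragraph,

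$$
|f_\eta-f_{\eta'}|_m\gtrsim8^{j/2}\gamma_n\|\eta-\eta'\|/\delta_n\qquad\text{if }\|\eta-\eta'\|\ge\delta_n.
$$

Let $A\ge1$. By Markov's inequality, the probability that $\mathcal F_n(8^j\gamma_n)$ contains $f_\eta,f_{\eta'}$ with $\|\eta-\eta'\|>A4^j\delta_n$ is $\lesssim A^{-1}2^{-j/2}$. The sum over $j$ is $O(1/A)$.

Suppose that none of these events occurs and that every $\bar\eta_\theta$ lies in $\mathcal H_n$. Given $\theta$, take the least $j$ with $8^j\ge1+\Gamma_n(\theta)/\gamma_n$. By (5) and $\Gamma_n(\theta_0)=0$, both $f_{\bar\eta_\theta}$ and $f_{\bar\eta_{\theta_0}}$ belong to $\mathcal F_n(8^j\gamma_n)$. Thus $d_n(\theta)\le4A\delta_n\{1+\Gamma_n(\theta)/\gamma_n\}^{2/3}$. Choose $a$ small and then $A$ large. $\square$

PROOF OF LEMMA 2. Lemma 3.4.2 of [14] applies to a class with $L_2(P)$ norms below $u$ and uniform bound $b$. It states that $E\sup|\mathbb G_n|\lesssim J\{1+Jb/(u^2\sqrt n)\}$, where $J=\int_0^u(1+\log N_{[\,]})^{1/2}$.

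For the class of differences we have $J\lesssim u^\beta$, and in both cases $b\lesssim\sqrt n\,v_n^{2-\beta}$. This proves the first bound in (9). Splitting into shells of radii $2^jv_n$ bounds the second expectation by a constant times $\sum_{j\ge0}2^{-j}(2^jv_n)^\beta\lesssim v_n^\beta$. $\square$

PROOF OF THEOREM 2. Write $h=\sqrt n(\theta-\theta_0)$, $\hat h=\sqrt n(\hat\theta_n-\theta_0)$, $K_n=K_n(r)$ and $L(\theta)=\log pl_n(\theta)-\log pl_n(\theta_0)$. The symbol $C_n$ denotes $O_P(1)$ variables that do not depend on $\theta$.

By a diagonal argument, A3 holds with $a$ replaced by some $a_n\to0$, and we may take $a_n\ge\varepsilon_n$. By (3),

$$
L(\theta)+\Gamma_n(\theta)=n\mathbb P_n\{\ell(\theta,\theta,\hat\eta_\theta)-\ell(\theta_0,\theta,\hat\eta_\theta)\}.
$$

Taylor's formula and B2 give, uniformly for $\|\theta-\theta_0\|\le a_n$,

$$
L(\theta)+\Gamma_n(\theta)=h^TS_n(\theta)-\tfrac12h^T\tilde I_0h+O_P\big((\varepsilon_n+\|\theta-\theta_0\|)\|h\|^2\big). \tag{16}
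$$

By B1, $\|S_n(\theta)\|\le C_n(1+a_n\|h\|)$ in this range. Since $\Gamma_n\ge0$, we obtain $L(\theta)\le C_n\|h\|-c\|h\|^2$ there, with probability tending to one. Together with A3 and $L(\hat\theta_n)\ge0$, this proves $\hat h=O_P(1)$ and (12).

Now let $\theta\in\Theta_n$, so that $\|\theta-\theta_0\|\le\varepsilon_n$ for large $n$. By A2, $\log pl_n(\theta)\ge n\mathbb P_n\ell(\theta,\theta_0,\hat\eta_{\theta_0})$. Hence

$$
L(\theta)\ge h^TS_n(\theta_0)-\tfrac12h^T\tilde I_0h-C_n\varepsilon_n\|h\|^2. \tag{17}
$$

Put $D=\|S_n(\theta)-S_n(\theta_0)\|$. Subtracting (17) from (16) gives

$$
\Gamma_n(\theta)\le\|h\|D+C_n\varepsilon_n\|h\|^2.
$$

Assumption C3 and Lemma 1 now yield

$$
\begin{aligned}
D&\le C_n\{\gamma_n+\gamma_n^{1/3}\Gamma_n(\theta)^{2/3}+\varepsilon_n\|h\|\}\\
&\le C_n(\gamma_n\|h\|^2)^{1/3}D^{2/3}+C_nK_n(1+\|h\|^2).
\end{aligned}
$$

By Young's inequality, the first term in the last line is at most $D/2+C_n\gamma_n\|h\|^2$. Therefore

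$$
\|S_n(\theta)-S_n(\theta_0)\|\le C_nK_n(1+\|h\|^2). \tag{18}
$$

Combining (16), (17), (18) and $\Gamma_n\ge0$, we find that, uniformly over $\Theta_n$,

$$
L(\theta)=h^TS_n(\theta_0)-\tfrac12h^T\tilde I_0h+O_P(K_n(1+\|h\|^3)). \tag{19}
$$

The map $t\mapsto\mathbb P_n\ell(t,\hat\theta_n,\hat\eta_{\hat\theta_n})$ is maximized at $\hat\theta_n$, so its derivative vanishes there. By B2, $0=S_n(\hat\theta_n)-\tilde I_0\hat h+O_P(\varepsilon_n)$. With (18), this proves (10). Insert $S_n(\theta_0)=\tilde I_0\hat h+O_P(K_n)$ in (19) and subtract the value at $\hat\theta_n$. Since $\hat h=O_P(1)$, this gives (11). $\square$

PROOF OF THEOREM 3. Let $q_n(\xi)=\rho(\theta)pl_n(\theta)/\{\rho(\hat\theta_n)pl_n(\hat\theta_n)\}$, extended by zero for $\theta\notin\Theta$. On $\Theta_n$ we have $\rho(\theta)/\rho(\hat\theta_n)=1+O_P(n^{-1/2}\|\xi\|)$. Moreover, the remainder in (11) is uniformly $O_P(K_n\log^3n)=o_P(1)$. Hence, for $\theta\in\Theta_n$,

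$$
|q_n(\xi)-e^{-\|\xi\|^2/2}|\le C_nK_n(1+\|\xi\|^3)e^{-\|\xi\|^2/2}.
$$

Over $\theta\notin\Theta_n$, the integral of $(1+\|\xi\|^j)q_n$ is $O_P(n^{(j+d)/2}e^{-c\log^2n})=o_P(K_n)$. Here we used (12), compactness of $\Theta$ and $\int\rho=1$. The corresponding Gaussian integral is also $o_P(K_n)$, because $\hat h=O_P(1)$. Thus

$$
\int(1+\|\xi\|^j)\,|q_n(\xi)-e^{-\|\xi\|^2/2}|\,d\xi=O_P(K_n).
$$

In particular, $\int q_n=(2\pi)^{d/2}+O_P(K_n)$. Since $p_n=q_n/\int q_n$, (13) follows. $\square$

PROOF OF COROLLARY 1. The moment statements follow from (13) with $j=2$. The first quantile statement follows from the case $j=0$ and positivity of the normal density.

For $x$ in a compact subset of $(0,\infty)$, (11) and (12) place the set where the likelihood ratio statistic is at most $x$ between the two balls $\{\|\xi\|^2\le x\pm C_nK_n\}$, with probability tending to one. By (13), its posterior probability is $\Pr(\chi^2_d\le x)+O_P(K_n)$, uniformly in such $x$. Inverting gives the last statement. $\square$

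PROOF OF THEOREM 4. In this proof $\gamma_n=M_n^\kappa$, and $\delta_n,m_n$ are defined from it by (4). We build a model in which the two best nuisance values nearly tie and have different scores. This puts a kink of size $\gamma_n$ in $\log pl_n$.

*Step 1: near ties.* Let $k=k_n=\lceil n\varepsilon_n^2\rceil$ and $\mathcal S=\{x\in\mathbb R^k:\varepsilon_n/2\le\|x\|\le2\varepsilon_n\}$. Let $V_n$ be a maximal $\delta_n$-separated subset of $\mathcal S$, and let $x\sim N_k(0,I/n)$. Then $\Pr(x\in\mathcal S)\to1$. For a sign function $\chi:V_n\to\{-1,1\}$, put

$$
A_\pm=\max_{\chi(v)=\pm1}\frac n2\big(\|x\|^2-\|x-v\|^2\big).
$$

We claim that, for large $n$, $\chi$ can be chosen so that

$$
\Pr(|A_+-A_-|\le8\gamma_n)\ge0.3. \tag{20}
$$

We use an injective piecewise affine map, as does Lemma 2.2 of [9] in a different setting. Let $v(x)$ be the nearest point of $V_n$, with ties broken by a fixed order. Define

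$$
y(x)=v(x)+(1+1/k)(x-v(x)),\qquad \mathcal B=\{x\in\mathcal S:v(y(x))=v(x)\}.
$$

On $\mathcal B$ the map $y$ is injective, has Jacobian $(1+1/k)^k$, and moves points by at most $\delta_n/k$. It lowers the Gaussian log-density by at most $3n\varepsilon_n\delta_n/k\le3\sqrt{\gamma_n}$. Hence

$$
1\ge(1+1/k)^ke^{-3\sqrt{\gamma_n}}\Pr(x\in\mathcal B),
$$

and so $\Pr(x\in\mathcal S\setminus\mathcal B)\ge1-e^{-1}-o(1)$.

For $x\in\mathcal S\setminus\mathcal B$, let $v=v(x)$, $y=y(x)$ and $v'=v(y)\ne v$. Then $\|y-v'\|\le\|y-v\|\le2\delta_n$, so $\|v-v'\|\le4\delta_n$. The affine function $z\mapsto\|z-v'\|^2-\|z-v\|^2$ is nonpositive at $y$ and at most $16\delta_n^2$ at $v$. At $x=(ky+v)/(k+1)$ it is therefore at most $16\delta_n^2/k\le16\gamma_n/n$.

If $\chi(v)\ne\chi(v')$, this gives $|A_+-A_-|\le8\gamma_n$. Independent random signs differ at $v$ and $v'$ with probability $1/2$. Since $(1-e^{-1})/2>0.3$, Fubini's theorem yields a fixed $\chi$ satisfying (20).

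*Step 2: the model.* Let $\mathcal N=\{j!:j\ge j_0\}$ with $j_0$ large. We work in the space of square-summable sequences. To each $\nu\in\mathcal N$ assign a block of $k_\nu$ coordinates carrying $V_\nu$, and a set $E_\nu$ of $\lceil e^{m_\nu}\rceil$ further coordinate vectors. All these coordinates are distinct. Put

$$
\mathcal H=\{0\}\cup\bigcup_{\nu\in\mathcal N}\{v+\delta_\nu e:v\in V_\nu,\ e\in E_\nu\}.
$$

For $\eta=v+\delta_\nu e$, call $\nu$ its level, and set $b(\eta)=1+\varepsilon_\nu$ and $\zeta(\eta)=\chi(v)\delta_\nu e$. Set $b(0)=1$ and $\zeta(0)=0$, and give $0$ the level $\infty$.

One observation consists of $Y\sim N(\theta b(\eta),1)$ and an independent sequence $U$ of independent unit-variance normal variables with mean vector $\mu=\eta+\theta\zeta(\eta)$. Take $\Theta=[-1/2,1/2]$ and $(\theta_0,\eta_0)=(0,0)$. The model is identifiable, because $\mu$ determines $\eta$ and $EY$ then determines $\theta$. Relative to $P$,

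$$
\log lik(\theta,\eta)=\theta bY-\tfrac12\theta^2b^2+\langle U,\mu\rangle-\tfrac12\|\mu\|^2.
$$

With the submodel $\eta_t(\theta,\eta)=\eta$,

$$
\dot\ell(0,\theta,\eta)=bY+\langle U,\zeta\rangle-\langle\eta,\zeta\rangle,\qquad\ddot\ell=-b^2-\|\zeta\|^2. \tag{21}
$$

At $\theta=0$ the nuisance parameter affects only $U$. Hence $\tilde\ell_0=Y$ and $\tilde I_0=1$.

*Step 3: the assumptions.* Let $Z=\sqrt n\bar Y$ and $g=\sqrt n\bar U$, and let $g_\nu$ be the part of $g$ in the block carrying $V_\nu$. Define

$$
\Xi=|Z|+\sup_\nu\Big\{\frac{\|g_\nu\|}{\sqrt{k_\nu}}+\max_{e\in E_\nu}\frac{|\langle g,e\rangle|}{\sqrt{m_\nu}}\Big\}.
$$

Its law does not depend on $n$. It has finite mean, by Gaussian tail bounds and a union bound over $\nu$. At level $\nu$,

$$
|\langle g,\mu\rangle|\lesssim\Xi M_\nu,\qquad|\langle g,\zeta\rangle|\le\Xi\gamma_\nu,\qquad|\langle\eta,\zeta\rangle|=\delta_\nu^2. \tag{22}
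$$

Thus the likelihood is continuous on the compact set $\Theta\times\mathcal H$, and maximizers exist. Since $\|\mu\|\ge\varepsilon_\nu/2$ and $\varepsilon_\nu\le M_\nu$,

$$
\log lik_n(\theta,\eta)-\log lik_n(\theta,0)\le C\Xi\sqrt nM_\nu-n\varepsilon_\nu^2/8=\sqrt n\varepsilon_\nu^2\big(C\Xi\sqrt\nu-\sqrt n/8\big). \tag{23}
$$

It follows that $\log pl_n(\theta)=-n\theta^2/2+O_P(\sqrt n)$ uniformly. This gives A3 and condition (20) of [7]. It also follows that every $\hat\eta_\theta$ has level at least $n/(8C\Xi)^2$, so $\sup_\theta\|\hat\eta_\theta\|=O_P(\varepsilon_n)$.

Now (21) and (22) give B1, B2 and condition (6) of [7]. They also give the remaining conditions of [7], for the following reasons. The envelopes are integrable. We have $\ddot\ell+1=O(\|\eta\|)$ and $P\dot\ell(0,0,\eta)=O(\|\eta\|^2)$. The third derivative of $\ell$ and its derivatives in $\theta$ vanish, and $\ddot\ell$ is nonrandom. Finally, $\mathbb G_n\dot\ell$ has for every $n$ the law of one continuous Gaussian process on a compact set.

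Let $\kappa=4r$. Take $\bar\eta_\theta=\hat\eta_\theta$, and let $\mathcal H_n$ consist of the levels $\nu\ge n/A$ for a large constant $A$. Then C1 follows from (22) and $Pf_\eta=-\|\eta\|^2/2$. Condition C2 holds because $(f_\eta-f_{\eta'})/\|\eta-\eta'\|$ is normal with variance one.

If $\eta,\eta'$ have levels $\nu,\nu'$ and $\zeta\ne\zeta'$, then $\|\eta-\eta'\|\ge\delta_\nu\vee\delta_{\nu'}$. If $\zeta=\zeta'$, then $\langle\eta,\zeta\rangle=\langle\eta',\zeta'\rangle$. Since $\gamma_\nu=\delta_\nu^\beta$, all pairs satisfy

$$
|\langle g,\zeta-\zeta'\rangle|\le2\Xi\|\eta-\eta'\|^\beta,\qquad|\langle\eta,\zeta\rangle-\langle\eta',\zeta'\rangle|\le2\|\eta-\eta'\|^2.
$$

Also $|b-b'|\le2\|\eta-\eta'\|$. This proves (6), and hence C3.

For the entropy at radius $u$, the levels with $\varepsilon_\nu<u/3$ lie in one ball. Every other level contributes at most $k_\nu\log(C\varepsilon_\nu/u)+2m_\nu1\{\delta_\nu>u/2\}$. As $k_\nu\asymp\varepsilon_\nu^{2\beta-2}$ and $m_\nu=\delta_\nu^{2\beta-2}$, the sum over $\mathcal N$ is $O(u^{2\beta-2})$.

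*Step 4: the kink.* Let $n\in\mathcal N$, $h=\sqrt n\theta$ and $b=1+\varepsilon_n$. Put $T=\max_{e\in E_n}\langle g,e\rangle$, so that $T=(1+o_P(1))\sqrt{2m_n}$. With $x=g_n/\sqrt n$ in Step 1, the maximum of $\log lik_n(\theta,\cdot)$ over level $n$ is exactly

$$
hbZ-\tfrac12(b^2+\delta_n^2)h^2+\max(A_++ah,\ A_--ah)+\sqrt n\delta_nT-\tfrac12n\delta_n^2, \tag{24}
$$

where $a=\delta_nT-\sqrt n\delta_n^2=(\sqrt2+o_P(1))\gamma_n$.

For $x\in\mathcal S$, we have $A_+\vee A_-\ge n(\|x\|^2-\delta_n^2)/2$. So, with probability tending to one, (24) exceeds $\log lik_n(\theta,0)$ by at least $n\varepsilon_n^2/3$ for all $|h|\le\log n$. The ratios of consecutive levels tend to infinity. By (23), the corresponding excess is therefore negative at the levels below $n$, with probability tending to one, and at most $o_P(n\varepsilon_n^2)$ at the levels above $n$. Hence (24) equals $\log pl_n(\theta)$ on $\Theta_n$ with probability tending to one. In particular, the nuisance rate is no faster than $n^{-r}$.

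Choose $C_0$ with $\Pr(|\hat h|>C_0)<0.04$ for large $n$, and intersect with the event in (20). With probability at least $1/4$, (12) holds, $\gamma_n\le a\le2\gamma_n$, and on $\Theta_n$

$$
\log pl_n=\text{const}-\tfrac12\xi^2+\psi(\xi),\qquad\psi(\xi)=c_1\xi-\tfrac12c_2\xi^2+a|\xi-\xi_*|.
$$

Here $\xi=h-\hat h$, $|\xi_*|\le C_0+4$ and $c_2=b^2+\delta_n^2-1\asymp\varepsilon_n$. Since $\xi=0$ is a maximizer, $|c_1|\le a$. Expanding $e^\psi$ and using (12) gives, uniformly in $x$,

$$
\tilde P_{\theta|\tilde X}(\xi\le x)-\Phi(x)=\int_{-\infty}^x\Big(\psi-\int\psi\phi\Big)\phi+O\big((\varepsilon_n+\gamma_n)^2\big).
$$

The functions $1,\xi,\xi^2,|\xi-\xi_*|$ are linearly independent. So the supremum over $x$ of the absolute value of the integral is a norm in $(c_1,c_2,a)$, and it depends continuously on $\xi_*$. By compactness it is at least a constant times $c_2+a\gtrsim\varepsilon_n+\gamma_n$. This proves (14). $\square$

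PROOF OF LEMMA 3. There are constants such that, with probability tending to one, every interval $I\subset[\sigma,\tau]$ of length $|I|\ge C_1\lambda_n$ satisfies

$$
\Big|\sum_{Y_i\in I}Q_0(X_i)\Big|\le Cn\sqrt{|I|\lambda_n},\qquad cn|I|\le\sum_{Y_i\in I}\Delta_i\le\sum_{Y_i\in I}1\le Cn|I|.
$$

Indeed, $Q_0$ is bounded, $E(Q_0|Y)=0$, and $E(\Delta|Y)$ is bounded below. Bernstein's inequality and a union bound handle intervals with endpoints on a grid of mesh $1/n$. The extension to all intervals follows because, with probability tending to one, every grid cell contains $O(\log n)$ observations.

Fix $\theta\in\Theta_n$ and $y$, and put $\omega=\omega(y)$ and $x=A\sqrt{\lambda_n/\omega}$. If $\omega<C_1\lambda_n$, then $x\ge B$ for large $A$ and there is nothing to prove. Otherwise, suppose that $\hat\Lambda_\theta(y)>\Lambda_0(y)+x$. The interval

$$
I=\{y'\le y+\omega:\hat\Lambda_\theta(y')>\Lambda_0(y)+x\}
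$$

contains $[y,y+\omega]$. Since $x\ge A\omega$ and $\Lambda_0$ is increasing and Lipschitz, $\hat\Lambda_\theta\ge\Lambda_0+x/2$ on $I$ for large $A$.

The fitted values at the observations in $I$ can be lowered by a small constant without violating the constraints. Also $\partial_uQ_\theta\le-c\Delta$. Therefore

$$
0\le\sum_{Y_i\in I}Q_\theta(\hat\Lambda_\theta(Y_i);X_i)\le n|I|\big\{C\sqrt{\lambda_n/\omega}+C\|\theta-\theta_0\|-cx\big\}.
$$

As $\|\theta-\theta_0\|\le\lambda_n^{1/3}\le\sqrt{\lambda_n/\omega}$, the right side is negative for large $A$. This is a contradiction.

If instead $\hat\Lambda_\theta(y)<\Lambda_0(y)-x$, raise the fitted values on $\{y'\ge y-\omega:\hat\Lambda_\theta(y')<\Lambda_0(y)-x\}$ and reverse the inequalities. The derivatives are finite because $\hat\Lambda_\theta(Y_i)>0$ whenever $\Delta_i=1$. $\square$

PROOF OF LEMMA 4. Assumptions A1 and A2 hold by the construction in [13], and A3 follows from Lemma 3 of [7]. We use the rate $\|\hat\Lambda_\theta-\Lambda_0\|=O_P(n^{-1/3}+\|\theta-\theta_0\|)$ from [12]. It holds for every random sequence $\theta\to\theta_0$, and hence uniformly on shrinking neighborhoods. Here $\beta=1/2$, $\gamma_n=n^{-2/9}$ and $\delta_n=n^{-4/9}$.

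*Assumptions* B. Put $\vartheta=\theta-\theta_0$ and $\Lambda^*=\Lambda+\vartheta^Tw(\Lambda)$. Then

$$
\dot\ell(\theta_0,\theta,\Lambda)=\{Z\Lambda^*-w(\Lambda)\}Q_{\theta_0}(\Lambda^*;X),
$$

with the functions evaluated at $Y$. The map $u\mapsto uQ_t(u;X)$ is smooth on $[0,B]$, and $w$ vanishes near zero. So $\dot\ell$ and $\ddot\ell$ are bounded and Lipschitz in $(t,\theta,\Lambda(Y))$. Bounded monotone functions have bracketing entropy $O(1/u)$ by Theorem 2.7.5 of [14], and therefore so do these classes.

Let $q(u)=E\{Q_{\theta_0}(u;X)|Y,Z\}$ and $G(y,u)=E[\{Zu-w(u)\}q(u)|Y=y]$. Put $c_0=\Lambda_0(\sigma)/2$. The function $G(y,\cdot)$ is uniformly Lipschitz and vanishes at $\Lambda_0(y)$. For almost every $u\ge c_0$,

$$
\partial_uG=E[\{Z-w'(u)\}q(u)|Y=y]+E[\{Zu-w(u)\}q'(u)|Y=y].
$$

The first term is $O(|u-\Lambda_0(y)|)$, because $q(\Lambda_0(Y))=0$. The second is Lipschitz in $u$. It vanishes at $\Lambda_0(y)$ by the definition of $h_0$, since $q'(\Lambda_0(Y))=-E(Q_0^2|Y,Z)$. Thus $\|\partial_uG\|\lesssim|u-\Lambda_0(y)|$, and this bound is trivial for $u<c_0$. By the Cauchy–Schwarz inequality,

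$$
\begin{aligned}
P\dot\ell(\theta_0,\theta,\Lambda)&=EG(Y,\Lambda^*(Y))+O(\|\vartheta\|\,\|\Lambda^*-\Lambda_0\|),\\
\|E\{G(Y,\Lambda(Y))-G(Y,\Lambda'(Y))\}\|&\lesssim(\|\Lambda-\Lambda_0\|+\|\Lambda'-\Lambda_0\|)\|\Lambda-\Lambda'\|.
\end{aligned} \tag{25}
$$

Assumption B1 follows from (25) and Lemma 2 with $v_n=\varepsilon_n$. Assumption B2 follows from the Lipschitz property, the uniform bound $\mathbb G_n\ddot\ell=O_P(1)$, and $P\ddot\ell(\theta_0,\theta_0,\Lambda_0)=-\tilde I_0$.

*Assumptions* C. Take $\bar\Lambda_\theta=\hat\Lambda_\theta^*\vee n^{-2}$. The truncation lowers the log-likelihood by at most $O(1/n)$, so (5) holds. On $\Theta_n$ we have $\|\bar\Lambda_\theta-\hat\Lambda_\theta\|_\infty\lesssim\|\vartheta\|+n^{-2}=o(\delta_n)$. After enlarging $A$ in (15), we may take

$$
\mathcal H_n=\{\Lambda\in\mathcal H:\Lambda\ge n^{-2},\ \|\Lambda-\Lambda_0\|\le C\varepsilon_n,\ |\Lambda-\Lambda_0|\le b_n\}.
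$$

Let $J_n=\{y:b_n(y)>\gamma_n\}$. For large $n$ and $y\in J_n$, $\omega(y)$ is the distance from $y$ to $\{\sigma,\tau\}$. Hence

$$
\int_{J_n}b_n^2\lesssim n^{-1}\log^2n=o(\delta_n^2). \tag{26}
$$

For $\Lambda\in\mathcal H_n$, we have $|f_\Lambda-f_{\Lambda\vee c_0}|\lesssim(\log n)1\{b_n(Y)>c_0\}$. By (26), this envelope has mean $o(\varepsilon_n^2)$. The functions $f_{\Lambda\vee c_0}$ are bounded and Lipschitz in $\Lambda(Y)$, and $-C\varepsilon_n^2\le Pf_{\Lambda\vee c_0}\le0$. Lemma 2 with $v_n=\varepsilon_n$ now gives C1.

The event $\Delta=0$ has conditional probability bounded below, and on it $|f_\Lambda-f_{\Lambda'}|\gtrsim|\Lambda-\Lambda'|(Y)$. Suppose that $\|\Lambda-\Lambda'\|\ge\delta_n$. Off $J_n$ we have $|\Lambda-\Lambda'|\le2\gamma_n\le2\sqrt{m_n}\|\Lambda-\Lambda'\|$. By (26), $J_n$ carries a vanishing fraction of $\|\Lambda-\Lambda'\|^2$. This proves C2.

For C3, (25) gives $\sqrt nPg_\theta=O_P(\sqrt n\varepsilon_n\{d_n(\theta)+\|\vartheta\|+n^{-2}\})$, which is of the required order. For $\theta\in\Theta_n$ and $|\Lambda-\Lambda_0|\le b_n$, we have $\|\dot\ell(\theta_0,\theta,\Lambda)-\tilde\ell_0\|\lesssim b_n(Y)$. Multiplied by $1\{Y\notin J_n\}$, these functions are therefore uniformly $O(M_n)$. Since $\|g_\theta\|_{P,2}\lesssim d_n(\theta)+\delta_n$, Lemma 2 with $v_n=\delta_n$ gives

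$$
\mathbb G_n(g_\theta1\{Y\notin J_n\})=O_P(\gamma_n\{1+d_n(\theta)/\delta_n\}).
$$

The remaining part of $\mathbb G_ng_\theta$ is bounded by a constant times $\sqrt n(\mathbb P_n+P)(b_n1_{J_n})$. By (26), this is $O_P(n^{-1/2}\gamma_n^{-1}\log^2n)=O_P(n^{-5/18}\log^2n)=o_P(\gamma_n)$. This proves C3. $\square$

PROOF OF LEMMA 5. Here $\beta=1-q/(2s)$. We use two classical facts. Sobolev balls have uniform-norm entropy $O(u^{-q/s})=O(u^{2\beta-2})$ [2]. The Gagliardo–Nirenberg inequality gives $\|k\|_\infty\lesssim\|k\|^\beta\|k\|_s^{1-\beta}$. Every class below is bounded and Lipschitz in $k(Z)$ and finitely many bounded real parameters, so it has the entropy required in Lemma 2. Put $\vartheta=\theta-\theta_0$.

The bounded derivatives of $l$ give $E\{l'(X,u_0)|W,Z\}=0$ and $i=-E\{l''(X,u_0)|W,Z\}\ge2c$. Hence $\tilde I_0=E\{i(W-h_0)(W-h_0)^T\}$ is positive definite. Maximizers exist by compactness of $\mathcal H$ in the uniform norm, so A1 holds. The expected log-likelihood ratio is at most $-cE(\vartheta^TW+k-k_0)^2\le-c'\|\vartheta\|^2$, and the uniform law of large numbers gives A3. Comparing $\hat k_\theta$ with $k_0$ at fixed $\theta$ and using Lemma 2, we get

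$$
0\le-c\|\hat k_\theta-k_0\|^2+C\|\vartheta\|^2+O_P(\varepsilon_n^2+\varepsilon_n\|\hat k_\theta-k_0\|).
$$

Thus $\|\hat k_\theta-k_0\|=O_P(\varepsilon_n+\|\vartheta\|)$ uniformly.

*The submodel.* In case (a) we approximate the least favorable direction, a device also used by Castillo [4]. By compactness of the Sobolev embedding, $L_2$ has an orthonormal basis $(e_j)$ that is orthogonal for $\langle\cdot,\cdot\rangle_s$. Let $k_n$ and $h_n$ be the projections of $k_0$ and $h_0$ on the span of $\{e_j:\|e_j\|_s\le1/\varepsilon_n\}$. Then $\|k_n\|_s\le\|k_0\|_s$, $\|h_n\|_s\le\|h_0\|_s$, and

$$
\|k_n-k_0\|+\|h_n-h_0\|\lesssim\varepsilon_n,\qquad|\langle k_n,k\rangle_s|+\|\langle h_n,k\rangle_s\|\lesssim\|k\|/\varepsilon_n. \tag{27}
$$

Define $k_t(\theta,k)=\lambda k+v$, where $v=(1-\lambda)k_n+(\theta-t)^Th_n$ and $\lambda$ is the root near $1$ of

$$
\lambda^2B^2+2\lambda\langle k,v\rangle_s+\|v\|_s^2=B^2.
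$$

At $t=\theta$ the root is $1$, and the $\lambda$-derivative of the left side there is at least $2B(B-\|k_0\|_s)>0$. The equation is polynomial with bounded coefficients. By the implicit function theorem, $\lambda$ is defined for small $\|\theta-t\|$, uniformly in $n$ and $k$. It has uniformly bounded first and second derivatives as a function of $\theta-t$, $\langle k_n,k\rangle_s$ and $\langle h_n,k\rangle_s$. Since $\|k\|_s\le B$, the equation implies $\|k_t\|_s\le B$. So A2 holds.

In case (b), take $\lambda\equiv1$, $h_n=0$ and $k_n=k_0$. The rest of the proof covers both cases.

*Assumptions* B. Write $\bar k=k_{\theta_0}(\theta,k)$, so that $\|\bar k-k\|_s\lesssim\|\vartheta\|$. Let $l'_k=l'(X,\theta_0^TW+k(Z))$, and let $a(\theta,k)$ be $\lambda^{-1}\partial_t\lambda$ at $t=\theta_0$. Differentiation gives

$$
\dot\ell(\theta_0,\theta,k)=l'_{\bar k}\,(W-h_n)+a(\theta,k)\,l'_{\bar k}\,(\bar k-k_n)-a(\theta,k)\,l'_{\bar k}\,\vartheta^Th_n. \tag{28}
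$$

Put $H_k=l'_k\cdot(W-h_n,\ k-k_n)$. As a function of $k(Z)$, the conditional mean $E(l'_k|W,Z)$ vanishes at $k_0(Z)$ and has derivative $-i+O(|k-k_0|(Z))$. Since $E\{i(W-h_0)|Z\}=0$, the Cauchy–Schwarz inequality gives

$$
\|P(H_k-H_{k'})\|\lesssim(\varepsilon_n+\|k-k_0\|+\|k'-k_0\|)\,\|k-k'\|. \tag{29}
$$

Chebyshev's inequality gives $\mathbb P_nH_{k_0}=(\mathbb P_n\tilde\ell_0,0)+O_P(\varepsilon_n^2)$. By (29) and Lemma 2, uniformly in $k$,

$$
\begin{aligned}
\mathbb P_nH_k&=(\mathbb P_n\tilde\ell_0,0)+O_P\big((\varepsilon_n+\|k-k_0\|)^2\big),\\
\mathbb P_n(l'_kh_n)&=O_P(\varepsilon_n+\|k-k_0\|).
\end{aligned} \tag{30}
$$

Inserting (30) in (28) proves B1.

Next, $\ddot\ell=l''\dot u\dot u^T+l'\,(k-k_n)\,\partial_t^2\lambda$, where $\dot u=W-h_n+(k-k_n)\partial_t\lambda$. Its empirical process is uniformly $O_P(1)$. Its mean is $-\tilde I_0+O(\varepsilon_n+\|k-k_0\|+\|\vartheta\|+\|t-\theta_0\|)$. This proves B2.

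*Assumptions* C. Take $\bar k_\theta=k_{\theta_0}(\theta,\hat k_\theta)$ and $\mathcal H_n=\{k\in\mathcal H:\|k-k_0\|\le C\varepsilon_n\}$. On $\mathcal H_n$ we have $\|k-k_0\|_\infty\lesssim M_n$ and $-C'\varepsilon_n^2\le Pf_k\le0$. Lemma 2 gives C1.

On $\mathcal H_n$ we also have $f_k-f_{k'}=(k-k')(Z)\{l'_{k_0}+O(M_n)\}$, so $P(f_k-f_{k'})^2\gtrsim\|k-k'\|^2$. If $\|k-k'\|\ge\delta_n$, then

$$
\|f_k-f_{k'}\|_\infty\lesssim\|k-k'\|^\beta\le\sqrt{m_n}\,\|k-k'\|.
$$

The truncation in C2 therefore costs only a constant factor, and C2 holds.

The functions $H_k-H_{k_0}$, $k\in\mathcal H_n$, are uniformly $O(M_n)$. Lemma 2 with $v_n=\delta_n$, together with (29), gives

$$
\sqrt n\,\mathbb P_n(H_{\bar k_\theta}-H_{\bar k_{\theta_0}})=O_P(\gamma_n\{1+d_n(\theta)/\delta_n\}).
$$

In case (b), $a=0$ and this is C3. In case (a), $a$ is bounded, and (27) gives

$$
\|a(\theta,\hat k_\theta)-a(\theta_0,\hat k_{\theta_0})\|\lesssim\{d_n(\theta)+\|\vartheta\|\}/\varepsilon_n.
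$$

By (30), this difference enters $S_n(\theta)-S_n(\theta_0)$ multiplied by $O_P(\sqrt n\varepsilon_n^2)$. The last term of (28) contributes $O_P(\sqrt n\varepsilon_n\|\vartheta\|)$. Since $\sqrt n\varepsilon_n\le\gamma_n/\delta_n$, C3 follows. $\square$
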